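# On Finite-Time Convergence of the Primal-Dual Method of Multipliers over Graphs with Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Kleijn and Heusdens showed that the primal-dual method of multipliers (PDMM), with suitable weighting matrices, solves a decomposable quadratic optimization over a tree in finitely many iterations. We remove the restriction to trees by letting the positive definite weights vary with the iteration. For every graph and every feasible problem with strictly convex quadratic costs, asynchronous PDMM reaches the exact solution within $(r+1)^3$ forward-backward rounds, where $r$ is the rank of the constraints. The bound does not depend on the conditioning or on the initialization. Under a rank condition on a spanning tree, $2m\cdot5^{\beta}-1$ iterations also suffice for $m$ nodes and $\beta$ independent cycles, whatever the dimensions of the variables. For $\beta=0$ this is the known count for trees. Synchronous PDMM can also be made to terminate on every graph, and for it we show that constant weights are in general insufficient.

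## I. Introduction

In distributed optimization, the nodes of a network minimize a sum of local costs by exchanging data with their neighbours. PDMM [1] does so for convex costs coupled by linear constraints along the edges. It can be derived as a Peaceman–Rachford splitting [2], and its speed depends on one positive definite weighting matrix per edge.

Zhang, Kleijn and Heusdens [3] found weights that make PDMM exact in finite time for quadratic costs over a tree. The synchronous method then needs at most $2h+1$ iterations on a rooted tree of height $h$. The asynchronous method needs one forward and one backward pass, or $2m-1$ iterations for $m$ nodes. On a chain, the forward pass is the Kalman filter. The weights are computed from the leaves towards the root, so the construction does not apply when there are cycles. Later work that we know of retains the tree structure. Sinha and de Sturler [4] obtain exact settling times for separable consensus problems on spanning trees. Ding, Maros and Scutari [5] use exact passes within tree clusters and converge asymptotically on the whole graph.

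Cycles are also an obstacle in domain decomposition. Optimal interface conditions give finite convergence for strips [6], and Gander and Kwok [7] treat arbitrary decompositions by means of nonlocal operators; see [8] for a survey. Feedback message passing [9] is exact on Gaussian graphs with cycles, but requires additional messages. Varying the parameters to obtain termination is an old idea. It works for the Peaceman–Rachford iteration when the two matrices commute [10], [11], and for linear consensus iterations [12]. The matrices that arise in PDMM do not commute in general.

In this work, we show that the choice of weights alone makes PDMM exact on every graph. The update expressions are unchanged, and no genericity of the data is assumed.

- Asynchronous PDMM terminates within $(r+1)^3$ forward-backward rounds with diagonal weights, where $r$ is the rank of the constraint matrix (Theorem 1).
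- With full weighting matrices, it terminates within a number of iterations bounded in terms of the graph alone. This result contains the asynchronous tree algorithm of [3] (Theorem 2).
- Synchronous PDMM terminates on every graph. The bound is cubic if the graph is bipartite, or if the two ends of an edge may use different weights (Theorem 3). On non-bipartite graphs, constant weights fail even for averaging (Proposition 1).

These are results in exact arithmetic. Our weights are designed offline from the Hessians and constraint matrices of the whole network, and we do not bound their magnitudes.

Sections II and III define the problem and the algorithm. Section IV treats asynchronous PDMM, Section V treats synchronous PDMM, and Section VI concludes.

## II. Problem Definition

### A. Notations

Let $G=(\mathcal V,\mathcal E)$ be a connected simple graph with $\mathcal V=\{1,\ldots,m\}$. Let $\mathcal N_i$ be the set of neighbours of $i$, and let $\beta=|\mathcal E|-m+1$. We write $X\succ0$ ($X\succeq0$) for a symmetric positive definite (semi-definite) matrix. For an index set $\mathcal A$, $v_{\mathcal A}$ is the corresponding subvector and $X_{\mathcal A}$ the principal submatrix.

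### B. Decomposable quadratic optimization

We consider

$$
\min_x\sum_{i\in\mathcal V}f_i(x_i)\quad\text{s.t.}\quad A_{i|j}x_i+A_{j|i}x_j=c_{ij},\quad(i,j)\in\mathcal E,\tag{1}
$$

where $f_i(x_i)=\frac12x_i^T\Sigma_ix_i-a_i^Tx_i$.

**Assumption 1.** Every $\Sigma_i\succ0$, and (1) is feasible.

This assumption is in force throughout. The constraints may be redundant. Each scalar constraint is called a *channel*. Let $n_x$ be the dimension of $x$, $n_\delta$ the number of channels, and $r$ the rank of the $n_\delta\times n_x$ constraint matrix $A$.

The solution $x^\star$ is unique. We fix a multiplier $\delta^\star$, so that

$$
\Sigma_ix_i^\star-a_i=\sum_{j\in\mathcal N_i}A_{i|j}^T\delta_{ij}^\star .
$$

## III. Primal-Dual Method of Multipliers

### A. Synchronous and asynchronous PDMM

Node $i$ stores $x_i$ and one multiplier $\lambda_{i|j}$ per neighbour. Its update with weights $P_{ij}=P_{ji}\succ0$ is [1], [3]

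$$
x_i^+=\arg\min_{x}\Big[f_i(x)+\sum_{j\in\mathcal N_i}\Big(\tfrac12\|A_{i|j}x+A_{j|i}x_j-c_{ij}\|^2_{P_{ij}^{-1}}-x^TA_{i|j}^T\lambda_{j|i}\Big)\Big],\tag{2}
$$

$$
\lambda_{i|j}^+=\lambda_{j|i}+P_{ij}^{-1}(c_{ij}-A_{j|i}x_j-A_{i|j}x_i^+).\tag{3}
$$

An iteration of synchronous PDMM updates all nodes at once, and an iteration of asynchronous PDMM updates one node. A *round* consists of a forward sweep $1,\ldots,m$ followed by a backward sweep $m,\ldots,1$.

A *schedule* lists the updated nodes and the weights for each iteration. It *terminates in $K$ iterations* if $x=x^\star$ from iteration $K$ on, whatever weights are used afterwards. We require this for every initialization and every feasible choice of $\{a_i\}$ and $\{c_{ij}\}$. Like a sequence of Kalman gains, one schedule therefore serves for all data vectors.

### B. Error recursion

Define

$$
\mu_{i|j}=\lambda_{i|j}-\delta^\star_{ij},\qquad y_{i|j}=A_{i|j}(x_i-x_i^\star).
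$$

Let $\mu_i$, $y_i$ and $A_i$ stack $\mu_{i|j}$, $y_{i|j}$ and $A_{i|j}$ over $j\in\mathcal N_i$. By (3) and the optimality condition of (2), a node that has been updated at least once satisfies

$$
x_i-x_i^\star=\Sigma_i^{-1}A_i^T\mu_i,\qquad y_i=Z_i\mu_i,\qquad Z_i:=A_i\Sigma_i^{-1}A_i^T\succeq0.\tag{4}
$$

Its update is determined by $y_i^+=Z_i\mu_i^+$ and

$$
y_{i|j}^++P_{ij}\mu_{i|j}^+=P_{ij}\mu_{j|i}-y_{j|i},\qquad j\in\mathcal N_i.\tag{5}
$$

Once all nodes have been updated, the *state* $\mu\in\mathbb R^{2n_\delta}$ thus evolves linearly, independently of $\{a_i\}$ and $\{c_{ij}\}$.

Let $Z=\operatorname{diag}(Z_i)$ and $\Sigma=\operatorname{diag}(\Sigma_i)$. Let $E$ copy a vector in $\mathbb R^{n_\delta}$ to both ends of each channel. We set

$$
M=E^TZE=A\Sigma^{-1}A^T,\qquad\mathcal T=E\ker M.
$$

Then $\operatorname{rank}M=r$ and $\dim\mathcal T=n_\delta-r$. A state in $\mathcal T$ has $Z\mu=0$, and hence $x=x^\star$. By (5), no update changes such a state. It therefore suffices to drive all states into $\mathcal T$.

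## IV. Finite-Time Convergence of Asynchronous PDMM over a General Graph

### A. Parameter selection

We first use diagonal weights to drive one given state into $\mathcal T$. The construction cancels one channel at a time while holding the others fixed. It is carried out with some infinite weights, which are then removed by the implicit function theorem.

We refer to the reciprocals $\omega$ of the diagonal weights as the *parameters*. With $\Omega$ the diagonal matrix of the parameters of one update, (5) becomes

$$
(I+\Omega Z_i)\mu_i^+=(\mu_{j|i})_{j\in\mathcal N_i}-\Omega\,(y_{j|i})_{j\in\mathcal N_i}.\tag{6}
$$

Since $\det(I+\Omega Z_i)\ge1$ for $\Omega\succeq0$, the update is a rational function of the parameters that is smooth near the closed orthant $\omega\ge0$. We temporarily allow $\omega=0$, in which case the node copies its neighbour's entry on that channel.

A channel is *frozen* if its parameter is zero in every update. If its two entries are equal, they then keep their value. If all channels outside a set $\mathcal A$ are frozen at the value zero, the remaining entries obey (6) with the corresponding principal submatrix of $Z$. In that case $M$ is replaced by $M_{\mathcal A}$.

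A sequence of rounds is *closed* if, in its last backward sweep, every node uses $\omega=0$ towards its higher-numbered neighbours. All its other parameters are called *free*. The output of a closed schedule has the form $Ev$. A closed schedule therefore defines a linear map $W$ on $\mathbb R^{n_\delta}$, through $Ev\mapsto EWv$.

**Lemma 1.** Let $M_{\mathcal A}\succ0$. There are two closed schedules of two rounds each that freeze all channels outside $\mathcal A$ and have the following property. If $J_1,J_2$ are their maps on $\mathbb R^{\mathcal A}$, then all eigenvalues of $J=\frac12(J_1+J_2)$ have negative real part.

*Proof.* See Appendix A. ∎

These schedules are regularized versions of the Dirichlet–Neumann iteration of domain decomposition [13]. PDMM cannot form their average, but the average certifies a change of sign.

**Lemma 2.** Let $M_{\mathcal A}\succ0$, $s=|\mathcal A|$, and let $u\in\mathbb R^{\mathcal A}$ have $u_e\ne0$. There is a closed schedule of $2s$ rounds, freezing all channels outside $\mathcal A$, whose map satisfies $(Wu)_e=0$. Moreover, $(Wu)_e$ has a nonzero derivative with respect to some positive parameter $\theta$ on a channel of $\mathcal A$.

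*Proof.* By Lemma 1, the characteristic polynomial of $J$ has positive coefficients $b_0,\ldots,b_s$. The Cayley–Hamilton theorem gives $\sum_jb_j(J^ju)_e=0$. Hence $u_e(J^ju)_e<0$ for some $1\le j\le s$. Since $J^j$ is an average of products of $j$ factors $J_1,J_2$, one of these products also reverses the sign of $u_e$. We extend its schedule to $2s$ rounds by rounds with zero parameters, which do nothing.

Consider $\varphi(\omega)=u_e(W_\omega u)_e$ as a function of the free parameters on $\mathcal A$ in $2s$ rounds. It is positive at $\omega=0$, and we have just found a point where it is negative. By continuity there are $\omega',\omega''>0$ with $\varphi(\omega')>0>\varphi(\omega'')$.

Move from $\omega'$ to $\omega''$ one coordinate at a time. As $\varphi$ is a nonzero rational function, a small perturbation of $\omega',\omega''$ makes it nonzero at every corner of this path. It therefore changes sign along a segment on which a single parameter $\theta$ varies.

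This parameter occurs in only one row of one system (6), and occurs affinely. By Cramer's rule, $\varphi$ is a ratio of two affine functions of $\theta$, with a positive denominator. Its zero on the segment is therefore simple. ∎

**Lemma 3.** For every state $\mu$ there is a schedule of at most $r^2+r+1$ rounds, with positive definite diagonal weights, that maps $\mu$ into $\mathcal T$.

*Proof.* Let $\mathcal B$ index $r$ independent rows of $A$, so that $M_{\mathcal B}\succ0$. Let $\Gamma$ be the projector along $\ker M$ onto the vectors supported on $\mathcal B$. We maintain a set $\mathcal F\subseteq\mathcal B$ and a closed schedule that maps $\mu$ to some $Ev$, such that

1. all free parameters are positive;
2. $(\Gamma v)_{\mathcal F}=0$;
3. the Jacobian of $(\Gamma v)_{\mathcal F}$ with respect to the free parameters has rank $|\mathcal F|$.

We start with $\mathcal F=\emptyset$ and any closed round with positive free parameters.

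Suppose that $u=\Gamma v\ne0$. It is supported on $\mathcal A=\mathcal B\setminus\mathcal F$. Choose $e$ with $u_e\ne0$, and append the schedule of Lemma 2, with map $W$.

This map fixes $\ker M$ pointwise and preserves all coordinates outside $\mathcal A$. Thus $\Gamma Wv'=W\Gamma v'$ and $(\Gamma Wv')_{\mathcal F}=(\Gamma v')_{\mathcal F}$, for every $v'$ and every value of $\theta$. It follows that $\Gamma Wv$ vanishes on $\mathcal F\cup\{e\}$. The Jacobian of these coordinates, with respect to the old free parameters and $\theta$, is block triangular of rank $|\mathcal F|+1$.

Select $|\mathcal F|+1$ of these positive parameters for which the Jacobian is nonsingular. Raise every zero free parameter of the combined schedule to a small $\eta>0$. By the implicit function theorem, a small adjustment of the selected parameters restores the $|\mathcal F|+1$ equations. The selected parameters stay positive and the Jacobian stays nonsingular. Conditions 1–3 now hold for $\mathcal F\cup\{e\}$.

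We reach $\Gamma v=0$ at the latest when $\mathcal F=\mathcal B$, using at most $1+\sum_{s=1}^r2s=r^2+r+1$ rounds. The output then lies in $\mathcal T$.

It remains to remove the zero parameters that close the schedule. Each belongs to an update in which node $i$ reads the final state of a neighbour $j>i$. On that edge the final values satisfy $\mu_{i|j}=\mu_{j|i}$ and $y_{i|j}=y_{j|i}=0$. The corresponding row of (6) therefore holds for every value of the parameter. Since (6) has a unique solution, induction along the last sweep shows that these zeros can be replaced by positive numbers without changing the output. ∎

### B. Convergence in polynomially many rounds

**Theorem 1.** For every graph, every numbering of its nodes and every problem (1) satisfying Assumption 1, there are positive definite diagonal weights with which asynchronous PDMM terminates in at most $(r+1)^3$ rounds. The multipliers are then optimal as well.

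*Proof.* Perform one round with arbitrary positive diagonal weights. By (5), the initial errors enter only through the $n_\delta$ entries of $P_{ij}\mu_{j|i}-y_{j|i}$ with $i<j$. The possible states after this round hence form a subspace $\mathcal U\supseteq\mathcal T$ of dimension at most $n_\delta$. Thus $\dim(\mathcal U/\mathcal T)\le r$.

If $\mathcal U\ne\mathcal T$, choose $\mu\in\mathcal U\setminus\mathcal T$ and apply the schedule of Lemma 3. This is a linear map that fixes $\mathcal T$ and sends $\mu$ into $\mathcal T$. Replacing $\mathcal U$ by its image lowers $\dim(\mathcal U/\mathcal T)$ by at least one. After at most $r$ such steps we have $\mathcal U=\mathcal T$. The number of rounds is at most $1+r(r^2+r+1)\le(r+1)^3$. ∎

**Remark 1.** For weighted averaging of scalars, $r=m-1$. Hence $m^3$ rounds suffice on every connected graph, whatever the averaging weights.

### C. Convergence independent of the dimensions

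The tree bound of [3] does not involve the dimensions of the variables. To retain this property we use full weighting matrices and remove one node at a time. The next lemma describes the exchange between that node and the rest of the graph.

**Lemma 4.** Let $H,V\succeq0$ be partitioned conformally into $d\times d$ blocks, and let $Q=H+V$. For block diagonal $P\succ0$, put

$$
L(P)=I-(P+H)^{-1}Q,\qquad R(P)=I-(P+V)^{-1}Q.
$$

There is an alternating product $W=R(P_{2\rho-1})L(P_{2\rho-2})\cdots L(P_2)R(P_1)$ with $QW=0$ and $\rho\le5^d$. If the first diagonal block $H_{11}$ is positive definite, one can take $\rho\le5^{d-1}$.

*Proof.* See Appendix B. ∎

Fix any rooted spanning tree of $G$. Call a non-root node $i$ with parent $j$ *deficient* if $A_{i|j}$ does not have full row rank. Let $\gamma$ be $\beta$ plus the number of deficient nodes. Always $\gamma\le|\mathcal E|$, and $\gamma=\beta$ for consensus constraints.

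**Theorem 2.** Under Assumption 1, asynchronous PDMM has a schedule with positive definite weights that terminates in at most $2m\cdot5^\gamma-1$ iterations.

*Proof.* We show by induction on $m$ that some schedule of this length updates every node and always ends in $\mathcal T$. For $m=1$ one update suffices.

Let $i$ be a non-root leaf of the spanning tree. List its $d$ neighbours in $G$ with its parent first. The graph $G'=G-i$ inherits a rooted spanning tree. Its value $\gamma'$ is $\gamma-d$ if $i$ is deficient, and $\gamma-d+1$ otherwise.

Keep $i$ idle, and fix the weights $P=\operatorname{diag}(P_{ij})_{j\in\mathcal N_i}$ on its edges. The other nodes then run PDMM on $G'$, with $f_j$ replaced for $j\in\mathcal N_i$ by

$$
f_j(x)-x^TA_{j|i}^T\lambda_{i|j}+\tfrac12\|A_{j|i}x+A_{i|j}x_i-c_{ij}\|^2_{P_{ij}^{-1}}.
$$

This problem satisfies Assumption 1, and its Hessians do not depend on the state of $i$. By induction, one schedule of at most $2(m-1)5^{\gamma'}-1$ iterations solves it for every such state. We call this schedule a *solve with weight $P$*.

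After a solve, let $\xi$ be the error on $G'$ relative to $x^\star$. Put $\mu'=(\mu_{j|i})_{j\in\mathcal N_i}$ and $y'=(y_{j|i})_{j\in\mathcal N_i}$, and write $y'=B\xi$. Let $\Sigma'=\operatorname{diag}(\Sigma_j)_{j\ne i}$, and let the columns of $N$ be a basis of the null space of the constraint matrix of $G'$.

The constraints of $G'$ hold, and the two multipliers on each of its edges agree. Together with (4), this gives $\xi\in\operatorname{range}N$ and $N^T(\Sigma'\xi-B^T\mu')=0$. Therefore

$$
y'=V\mu',\qquad V=BN(N^T\Sigma'N)^{-1}N^TB^T\succeq0,
$$

where $V=0$ if the null space is trivial. The matrix $V$ does not depend on $P$, and $V\mu'=0$ implies $\xi=0$.

Let $H=Z_i$. By (5), a solve with weight $P$ gives $\mu'=R(P)\mu_i$, and an update of $i$ with weight $P$ gives $\mu_i=L(P)\mu'$. Moreover, $H_{11}\succ0$ unless $i$ is deficient.

Update $i$ once, and then carry out the product of Lemma 4, for which $\rho\le5^{\gamma-\gamma'}$. This gives $Q\mu'=0$, so $H\mu'=V\mu'=0$ and $\xi=0$. One more update of $i$ gives $\mu_i=\mu'$ and $x_i=x_i^\star$. The state now lies in $\mathcal T$.

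We have used $\rho$ solves and $\rho+1$ updates of $i$. The number of iterations is at most

$$
\rho\cdot2(m-1)5^{\gamma'}+1\le2m\cdot5^\gamma-1.\qquad∎
$$

**Remark 2.** If $\gamma=0$, then $d=1$ at each step and Lemma 4 holds with $P=H$. This is the weight recursion of [3], with its $2m-1$ iterations.

The work [3] also admits singular $\Sigma_i$, provided that the inverses in its recursion exist. Pendant trees of this kind can be admitted here too. By [3, Lemma 1], one forward pass makes their outgoing messages exact. We then apply Theorem 1 or 2 to the remaining graph, with the modified costs used in the proof above, and finish with the backward pass of [3]. Only these modified costs need to be strictly convex.

## V. Finite-Time Convergence of Synchronous PDMM

### A. Convergence properties

Let $S$ be the permutation that swaps the two ends of every channel. Let $P$ be the block diagonal matrix of the weights used at all ends. By (5), every synchronous iteration after the first multiplies the state by

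$$
T=(P+Z)^{-1}(PS-SZ).\tag{7}
$$

On the subspace $\mathcal T'=\ker Z\cap\ker(ZS)$ we have $T=S$ for all weights. A state that enters $\mathcal T'$ thus stays there, and $x=x^\star$ from then on.

**Theorem 3.** Let Assumption 1 hold and put $\nu=\min(n_x,n_\delta)$. Synchronous PDMM has a terminating schedule with positive definite diagonal weights, of length at most

- (a) $4(r+1)^3+2$ if $G$ is bipartite;
- (b) $2(2\nu+1)^3+1$ for any $G$, if $P_{ij}\ne P_{ji}$ is allowed;
- (c) $4^{\nu+1}$ for any $G$, with one common scalar weight per iteration.

*Proof.* (a) Number the first part of $G$ before the second. An update does not read the node's own state, and nodes of one part are not adjacent. A sweep over a part is therefore a simultaneous update, and the first of two consecutive updates of the same part can be omitted. Theorem 1 thus gives a terminating sequence of at most $\ell=2(r+1)^3+1$ alternating updates of the two parts, starting with the first. We pad it to length $\ell$.

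Synchronous PDMM consists of two such alternating processes that do not interact. One updates the first part at odd iterations, and the other at even iterations. We use the sequence of weights during iterations $1,\ldots,\ell$, and again during iterations $\ell+1,\ldots,2\ell$. Since $\ell$ is odd, both processes terminate.

(b) Make two copies $(i,0),(i,1)$ of each node. Replace each edge $(i,j)$ by the edges $(i,0)$–$(j,1)$ and $(i,1)$–$(j,0)$, each carrying the original constraint. This problem is bipartite, its constraint rank is at most $2\nu$, and its solution is $(x^\star,x^\star)$ by the optimality conditions. Its alternating updates are exactly the synchronous iterations on $G$ with separate weights at the two ends of each edge. Apply the first paragraph of (a), componentwise if the new graph is disconnected.

(c) Let $C=(Z+SZS)^{1/2}$ and $\mathcal H=\operatorname{range}C$. Then $C$ commutes with $S$, $\ker C=\mathcal T'$, and $\dim\mathcal H\le2\nu$. For $P=pI$, (7) gives

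$$
CT=Y(p)SC,\qquad Y(p)=I-C(pI+Z)^{-1}C.
$$

It suffices to find a product $W=Y(p_\ell)S\cdots SY(p_1)$ that vanishes on $\mathcal H$. All ranks below are taken on $\mathcal H$.

Suppose that $W$ is a symmetric product of this form, and let $0\ne u\in W\mathcal H$. Convexity of matrix inversion gives

$$
u^TY(p)u+(Su)^TY(p)Su\le2\|u\|^2-4u^TC(2pI+C^2)^{-1}Cu .
$$

The right side tends to $-2\|u\|^2$ as $p\to0$. For some $p_0>0$, the form $Y(p_0)$ is therefore negative at $Su$ or at $u$. Put $W_1=W$ in the first case. In the second case, put $W_1=Y(p')SW$ with $p'$ large. Since $Y(p')\to I$ as $p'\to\infty$, in both cases $Y(p_0)$ takes a negative value on $SW_1\mathcal H$.

For large $p$, $Y(p)$ is positive definite. Hence its compression to $SW_1\mathcal H$ is singular for some $p>0$. The symmetric product $W_1^TSY(p)SW_1$ then has smaller rank than $W$, and has at most $2\ell+3$ factors $Y$.

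Starting from $\ell=1$, we reach rank zero in at most $2\nu$ steps, with $\ell\le4^{\nu+1}-3$. One initial iteration is added to establish (4). ∎

### B. Comparison with the tree case

On trees, the synchronous result of [3] uses constant weights, and its iteration count is of the order of the diameter. Neither property extends to general graphs.

**Proposition 1.**

- (a) Let $G$ be non-bipartite, and let (1) have scalar variables and constraints $x_i-x_j=0$. No constant positive weights make synchronous PDMM terminate, even if $P_{ij}\ne P_{ji}$ is allowed.
- (b) On every graph there is a problem with one channel per edge for which every terminating synchronous schedule has at least $2|\mathcal E|/m$ iterations. On the complete graph this number is $m-1$.

*Proof.* See Appendix C. ∎

## VI. Conclusions

We have extended the finite-time convergence of PDMM from trees to all graphs, for every feasible problem with strictly convex quadratic costs. The asynchronous method admits both a cubic bound in the rank of the constraints and a bound that depends on the graph alone.

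Several questions remain. We do not know whether the synchronous method has a polynomial bound on non-bipartite graphs when $P_{ij}=P_{ji}$, or whether the asynchronous method can terminate on every graph with constant weights. Singular Hessians on cycles are not covered. A distributed and numerically stable computation of the weights would be needed for practical use.

## Appendix A: Proof for Lemma 1

We restrict all matrices to $\mathcal A$ and drop the subscript, so that $M\succ0$. Write $E=E_1+E_2$, where $E_1$ places a vector at the lower-numbered end of each channel and $E_2$ at the higher-numbered end. For a state $w$, let $w_1=E_1^Tw$ and $w_2=E_2^Tw$.

The first schedule uses $\omega=1/\varepsilon$ on $\mathcal A$ in its first forward sweep. The second does so in its first backward sweep. All other parameters are zero.

Start the first schedule at $Ev$, put $g=Mv$, and write $Ev-w$ for the state after the first sweep. The lower end of a channel reads old data, and the higher end reads updated data. Hence (5) gives

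$$
(Zw)_1=g-\varepsilon w_1,\qquad(Zw)_2=2\varepsilon w_1-\varepsilon w_2.\tag{8}
$$

The next sweep copies the lower entries, so $J_1v=v-w_1$. Taking the inner product of (8) with $w$ gives

$$
g^Tw_1=w^TZw+\varepsilon\|w_1-w_2\|^2.\tag{9}
$$

Likewise $J_2v=v-w'_2$, where $w'$ satisfies (8) and (9) with the indices 1 and 2 exchanged.

We claim that, for sufficiently small $\varepsilon$,

$$
v^TMJv=v^TMv-\tfrac12(g^Tw_1+g^Tw'_2)<0\quad\text{for all }v\ne0.
$$

The claim implies the lemma. Indeed, if $Jz=\zeta z$ for a complex $z\ne0$, then $(\operatorname{Re}\zeta)\,z^*Mz=\operatorname{Re}(z^*MJz)<0$.

Suppose the claim fails along a sequence $\varepsilon\to0$. We may assume that the violating vectors have unit norm and converge to some $v$. By (9), $Z^{1/2}w$ and $Z^{1/2}w'$ are bounded. Pass to a subsequence along which they converge, to $z$ and $z'$ respectively.

Because $M\succ0$, the quadratic form $w^TZw+\|w_1-w_2\|^2$ is positive definite. Thus (9) also bounds $\varepsilon\|w\|^2$, and so $\varepsilon w\to0$. Similarly $\varepsilon w'\to0$. Taking limits in (8) and in the violated inequality gives

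$$
Z^{1/2}z=E_1g,\qquad Z^{1/2}z'=E_2g,\qquad\|z\|^2+\|z'\|^2\le2v^TMv.
$$

Let $z_0=Z^{1/2}Ev$. Then $z_0^Tz=z_0^Tz'=\|z_0\|^2=v^TMv$, and consequently

$$
\|z-z_0\|^2+\|z'-z_0\|^2\le0 .
$$

Hence $z=z'$ and $E_1g=E_2g$. These two vectors have disjoint supports, so $g=Mv=0$. This contradicts $M\succ0$. ∎

## Appendix B: Proof for Lemma 4

The case $Q=0$ is trivial. Otherwise write $Q=C^TC$ with $C$ of full row rank, and define the symmetric matrices

$$
\tilde L(P)=I-C(P+H)^{-1}C^T,\qquad\tilde R(P)=I-C(P+V)^{-1}C^T.
$$

Since $CL=\tilde LC$ and $CR=\tilde RC$, it suffices to make an alternating product of these matrices vanish. A change of basis within one block acts on $H,V,P$ by congruence and leaves $\tilde L,\tilde R$ unchanged.

We write $C_{\mathcal K}$ for the columns of $C$ indexed by $\mathcal K$. Let $\Pi_{\mathcal K}$ be the orthogonal projector onto the orthogonal complement of their span. For $X\succeq0$ and disjoint $\mathcal K,\mathcal G$, define the Schur complement $X[\mathcal G|\mathcal K]$ by

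$$
z^TX[\mathcal G|\mathcal K]z=\min_w\begin{bmatrix}w\\z\end{bmatrix}^TX_{\mathcal K\cup\mathcal G}\begin{bmatrix}w\\z\end{bmatrix}.
$$

**Step 1: splitting the blocks.** We process the blocks in order and build a set $\mathcal K$ of retained indices, initially empty. Let $q,h,v$ be the Schur complements of $Q,H,V$ on the current block, given $\mathcal K$. The definition implies $q\succeq h+v$.

Two positive semi-definite matrices can be diagonalized by a common congruence, so we may assume that $q$ and $h$ are diagonal. Set

$$
\mathcal G_1=\{t:q_{tt}>h_{tt}\},\qquad\mathcal G_2=\{t:q_{tt}=h_{tt}>0\}.
$$

Since $0\preceq v\preceq q-h$, we have $v_{\mathcal G_2}=0$. Therefore

$$
Q[\mathcal G_1|\mathcal K]\succ H[\mathcal G_1|\mathcal K],\qquad Q[\mathcal G_2|\mathcal K\cup\mathcal G_1]\succ0=V[\mathcal G_2|\mathcal K\cup\mathcal G_1].\tag{10}
$$

Append $\mathcal G_1$ and then $\mathcal G_2$ to $\mathcal K$. The other columns of the block have $q_{tt}=0$, so they lie in the span of the retained columns. The retained columns are independent, and after the last block they form a basis.

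**Step 2: the induction hypothesis.** Call $\mathcal K$ *removable with $\rho$ factors* if there are symmetric alternating products $W_n=\tilde R\tilde L\cdots\tilde R$ with the following properties. Each has at most $\rho$ factors $\tilde R$ and has nullity $|\mathcal K|$, and $W_n\to\Pi_{\mathcal K}$ as $n\to\infty$.

The empty set is removable with one factor, since $\tilde R(nI)\to I$.

If $H_{11}\succ0$, we instead start with $\mathcal K$ equal to the whole first block. Let the subscript 2 denote all other indices, and for large $n$ take

$$
P=\operatorname{diag}\big(H_{11}+H_{12}(nI-H_{22})^{-1}H_{21},\;nI\big).
$$

Then $P-H$ has nullity $|\mathcal K|$. So do $R(P)=(P+V)^{-1}(P-H)$ and $\tilde R(P)$. Also $\tilde R(P)\to I-C_{\mathcal K}Q_{11}^{-1}C_{\mathcal K}^T=\Pi_{\mathcal K}$. The first block is thus removable with one factor.

**Step 3: adding a group.** Let $\mathcal K$ be removable with $\rho$ factors, and suppose that the next nonempty group $\mathcal G$ is of type $\mathcal G_1$. Put $D=\Pi_{\mathcal K}C_{\mathcal G}$, so that $D^TD=Q[\mathcal G|\mathcal K]\succ0$.

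Let $h_\varepsilon$ be the Schur complement $H[\mathcal G|\mathcal K]$ computed after adding $\varepsilon I$ to $H_{\mathcal K}$. It decreases to $H[\mathcal G|\mathcal K]$ as $\varepsilon\downarrow0$. By (10), we can fix $\varepsilon>0$ with

$$
X^\star=D^TD-h_\varepsilon\succ0.
$$

For symmetric $X$ near $X^\star$, let $P_n(X)$ be $\varepsilon I$ on $\mathcal K$, $X$ on $\mathcal G$, and $nI$ elsewhere. This matrix is positive definite and respects the original blocks. Put $Y_n(X)=\tilde L(P_n(X))$. Near $X^\star$, these functions converge together with their first derivatives to a function $Y$. Block inversion gives

$$
\Pi_{\mathcal K}Y(X)\Pi_{\mathcal K}=\Pi_{\mathcal K}-D(X+h_\varepsilon)^{-1}D^T.\tag{11}
$$

At $X=X^\star$, this equals $\Pi_{\mathcal K\cup\mathcal G}$.

Choose an orthonormal basis $U=[U'\ U'']$ of $\operatorname{range}\Pi_{\mathcal K}$ such that $U'$ spans $\operatorname{range}D$. The symmetric matrices $W_n$ have the same rank as their limit. Their ranges therefore have orthonormal bases $U_n\to U$. By (11),

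$$
U_n^TY_n(X)U_n\to\operatorname{diag}(\Phi(X),I),\qquad\Phi(X)=I-U'^TD(X+h_\varepsilon)^{-1}D^TU'.
$$

Let $\Phi_n(X)$ be the Schur complement obtained by eliminating the lower right block on the left side. It is symmetric, and $\Phi_n\to\Phi$ together with first derivatives.

We have $\Phi(X^\star)=0$. Since $U'^TD$ is invertible, the derivative of $\Phi$ at $X^\star$ is an isomorphism of the space of symmetric matrices. By the inverse function theorem, this nondegenerate zero persists: for large $n$ there are $X_n\to X^\star$ with $\Phi_n(X_n)=0$.

The symmetric product $W_nY_n(X_n)W_n$ then has nullity $|\mathcal K|+|\mathcal G|$ and converges to $\Pi_{\mathcal K\cup\mathcal G}$. Thus $\mathcal K\cup\mathcal G$ is removable with $2\rho$ factors.

For a group of type $\mathcal G_2$, replace $H$ by $V$ and use

$$
Y_n(X)=\tilde L(nI)\,\tilde R(P_n(X))\,\tilde L(nI).
$$

The outer factors tend to $I$, so the same argument applies and gives $2\rho+1$ factors.

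Each block therefore raises $\rho$ to at most $4\rho+1\le5\rho$. After the last block, the nullity equals the number of rows of $C$, and hence $W_n=0$. The two starting points in Step 2 give the bounds $5^d$ and $5^{d-1}$. ∎

## Appendix C: Proof for Proposition 1

Every state $\mu$ is a possible initialization, with $x$ chosen according to (4).

(a) The matrix $T$ in (7) has zero diagonal blocks, because no node reads its own state. Thus $\operatorname{tr}T=0$.

Suppose that constant weights terminate in $K$ iterations. For any $\mu$, the state $\mu'=T^K\mu$ satisfies $Z\mu'=0$ and $ZT\mu'=0$. Then (7) gives $T\mu'=S\mu'$, so $\mu'\in\mathcal T'$. The map induced by $T$ on the quotient by $\mathcal T'$ is therefore nilpotent, and $\operatorname{tr}T$ equals the trace of $S$ on $\mathcal T'$.

Here $A_{i|j}=-A_{j|i}=\pm1$, and $Z\mu=0$ means that $\sum_jA_{i|j}\mu_{i|j}=0$ for all $i$. The vectors of $\mathcal T'$ with $S\mu=\mu$ correspond to the kernel of the oriented incidence matrix, which has dimension $|\mathcal E|-m+1$.

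The vectors with $S\mu=-\mu$ can be written as $\mu_{i|j}=A_{i|j}w_{ij}$ with $w_{ij}=w_{ji}$. They correspond to the kernel of the unsigned incidence matrix. For a connected non-bipartite graph this kernel has dimension $|\mathcal E|-m$. It follows that $\operatorname{tr}T=1$, a contradiction.

(b) Give $x_i$ one coordinate for each incident edge and let $A_i=I$. Choose $Z_i=\Sigma_i^{-1}\succ0$ tridiagonal, with all entries next to the diagonal nonzero. Then $x=x^\star$ if and only if $\mu=0$.

A tridiagonal matrix of this kind has nullity at most one, whatever its diagonal. Since

$$
T=(P+Z)^{-1}S(SPS-Z)
$$

and $SPS$ is diagonal, every iteration matrix has nullity at most $m$. A product of $K$ of them can vanish on $\mathbb R^{2|\mathcal E|}$ only if $Km\ge2|\mathcal E|$. ∎
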